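# The Price of Delegating to a Random Committee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee of $k$ voters is drawn by lot to settle $m$ binary issues. Every voter hands her vote to the member with whom she disagrees least, and the committee decides by weighted majority.

We show that the approximation ratio of this rule, in the worst case over all populations and numbers of issues, tends to exactly $2+\sqrt2$ as $k$ grows. A large committee with delegation thus has a worse guarantee than one random dictator, although the same committee with equal votes is almost optimal. The upper bound comes from a dimension-free inequality for nearest neighbors, valid in every metric of negative type.

We also prove that, for large $k$, delegation stops improving the worst-case guarantee at $m=\frac12\log_2k\pm O(1)$ issues. If voters drop out in random order and pass on the votes they have collected, the worst-case ratio is exactly $k+1$.

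## 1 Introduction

How much harm can voters do by each choosing the representative most like herself? Can a thousand representatives, weighted by their followers, do worse than one citizen picked at random?

We study these questions in the model of Meir, Sandomirskiy, and Tennenholtz (2021), henceforth MST. A voter's cost is the number of binary issues decided against her. A uniformly random committee with equal votes, called $k$-sortition, comes within a factor $1+\Theta(1/\sqrt k)$ of the optimal social cost. MST also consider weighted $k$-sortition, where a member's weight is the number of voters closest to her. This rule is much better for a single issue, but with many issues its ratio is at least $9/8$.

That bound leaves room for a reassuring view: delegation gives a few members too much influence, so at worst it turns a large committee into a small one. On this view the ratio should not exceed $2$, the ratio of a committee of one. The view is false. Delegation can shift weight systematically away from the center of the population, and we determine how costly the shift can be.

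### 1.1 Our results

The approximation ratio of weighted $k$-sortition converges to $2+\sqrt2\approx3.414$ (Theorem 1). The same limit holds whenever the number of issues grows faster than $\log k$.

The harder half is the upper bound. It follows from an inequality about the nearest member of a random sample (Theorem 2), which also covers logically dependent issues, rankings, and Euclidean preferences. Some geometric assumption is needed, since in arbitrary metric spaces the constant is $5$ (Remark 1).

For $m\ge4$ and $m2^m\le k$, the ratio is $1+\Theta(2^m/k)$ (Theorem 3). This locates, up to an additive constant, the number of issues at which equal votes become the safer choice (Corollary 3).

Finally, the constant guarantee depends on votes being transferred only once. With repeated transfers the ratio is $k+1$, the worst possible for any nonnegative weighting of a uniformly random committee (Proposition 4).

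**Structure of the paper.** Section 2 sets up the model. Sections 3, 4, and 5 treat many issues, few issues, and repeated delegation, and Section 6 lists what remains open. The main text gives sketches, and Appendices A–C give complete proofs.

### 1.2 Related literature

The closest work is MST; statement numbers refer to its arXiv version. Their Proposition 4 gives the bound $9/8$. Optimizing the parameters in its proof yields bounds that approach $2$ but never exceed it. Their upper bounds for weighted sortition concern one issue or i.i.d. issues. For general profiles, a standard argument from clustering (see Guha et al., 2003) gives the bound $5$, and we know of no better one.

Caragiannis, Micha, and Peters (2024) prove that a uniformly random panel with equal votes has ratio at most $3$ in every metric space. With delegation this fails already on the binary cube. Brustle et al. (2025) bound the panel size needed in other decision problems, also with equal votes.

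**Delegation.** Cohensius et al. (2017) study delegation to the nearest member of a random sample. They show that it never hurts the median on a line, and that on binary issues one proxy may attract nearly all the weight. MST turn this into a construction with dispersed voters who are closer to a common proxy than to one another. Our lower bound uses the same device. Pivato and Soh (2020) obtain positive results under probabilistic assumptions on preferences. Kahng, Mackenzie, and Procaccia (2018) show that transitive delegation can be harmful in a model with a ground truth.

**Nearest neighbors.** In high dimension a few points may be the nearest neighbors of many others (Radovanović et al., 2010). The lemma of Stone (1977) controls this effect with a constant that depends on the dimension. Our constant does not. The geometric step of our proof adapts the positive-definiteness argument of Rankin (1955) for packing spherical caps.

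## 2 The model

Voter $i\in[n]$ has a position $x_i\in\{0,1\}^m$, and $d$ is the Hamming distance. The social cost of an outcome $z\in\{0,1\}^m$ is $\mathrm{SC}(z)=\sum_i d(x_i,z)$.

**Definition 1** (approximation ratio). For a randomized rule, $\mathrm{AR}_m$ is the supremum of $\mathbb E[\mathrm{SC}(z)]/\min_y\mathrm{SC}(y)$ over all $n\ge k$ and all profiles with $m$ issues. Here $z$ is the outcome of the rule and $0/0=1$. We put $\mathrm{AR}=\sup_m\mathrm{AR}_m$.

**Definition 2** (sortition and weighted sortition). Draw a $k$-element committee $C\subseteq[n]$ uniformly. Under $k$-SORT, every member has weight one. Under $k$-wSORT, every voter divides one unit of weight equally among the members closest to her. Each issue is decided by weighted majority, with a fair coin for ties.

For both rules $\mathrm{AR}_m$ is nondecreasing in $m$, since adding a unanimous issue changes neither distances nor costs. MST (Theorem 2) show that $\mathrm{AR}_m(k\text{-SORT})=1+\Theta(1/\sqrt k)$ uniformly in $m$. For $k=1$ both rules are the random dictatorship, whose ratio is $2$.

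**Example 1** (the bound $5$). Let $o$ be an optimal outcome. Let $\pi(i)$, the *proxy* of $i$, be a member closest to $i$, with ties broken by a uniformly random order independent of $C$. Weighted majority minimizes the weighted sum of distances to the members, so $\mathbb E\sum_i d(x_{\pi(i)},z)\le\mathbb E\sum_i d(x_{\pi(i)},o)$. The triangle inequality gives
$$\mathbb E[\mathrm{SC}(z)]\le\mathbb E\sum_i\big[d(x_i,x_{\pi(i)})+d(x_{\pi(i)},o)\big].\tag{1}$$
Put $\mu=\min_{c\in C}d(x_c,o)$. The first term in the bracket is at most $d(x_i,o)+\mu$, and hence the second is at most $2d(x_i,o)+\mu$. Since $\mathbb E\mu\le\mathrm{SC}(o)/n$, we get $\mathrm{AR}(k\text{-wSORT})\le5$.

## 3 With many issues, delegation is worse than a dictator

**Theorem 1.** *For $k\ge2$,*
$$2+\sqrt2-O\Big(\frac{\log k}{k}\Big)\le\mathrm{AR}(k\text{-wSORT})\le2+\sqrt2+\frac4{k-1}.$$
*Moreover, $\mathrm{AR}_m(k\text{-wSORT})\to2+\sqrt2$ if $k\to\infty$ and $m/\log k\to\infty$.*

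*Proof sketch of the lower bound (details in Appendix A).* There are two equal camps. Each has a small group of leaders who support the camp's platform, a set of $M$ issues. The two platforms are disjoint. An ordinary voter supports a random $\sigma$-fraction of her camp's platform, and about $\sigma M$ further issues that few others support.

She is at distance about $M$ from her leaders and about $(4\sigma-2\sigma^2)M$ from the other ordinary voters of her camp. If $\sigma>1-1/\sqrt2$, she delegates to the leaders. A third small group supports both platforms and tips the vote, so both pass. An ordinary voter then pays about $2M$, whereas rejecting everything would cost her about $2\sigma M$. The ratio $1/\sigma$ approaches $2+\sqrt2$. ∎

**Corollary 1.** *$\mathrm{AR}(1000\text{-wSORT})>3.25$.*

This follows from the explicit bound (9) in the appendix. By comparison, MST's upper bound for $1000$-SORT is below $1.12$.

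For the upper bound, recall that a metric has *negative type* if there is a map $\varphi$ into a Hilbert space with $d(x,y)=\|\varphi(x)-\varphi(y)\|^2$. For the Hamming distance, $\varphi$ is the identity. The $\ell_1$ and Euclidean metrics also have negative type (Deza and Laurent, 1997).

**Theorem 2.** *Let $x_1,\dots,x_n,o$ be points, not necessarily distinct, in a metric space of negative type, and let $2\le k\le n$. For each $i$, fix a ranking of $[n]$ by increasing distance from $x_i$. Let $\pi(i)$ be the highest-ranked element of a uniformly random $k$-subset of $[n]$. Then*
$$\mathbb E\sum_i\big[d(x_i,x_{\pi(i)})+d(x_{\pi(i)},o)\big]\le\Big(2+\sqrt2+\frac4{k-1}\Big)\sum_i d(x_i,o).$$

Together with (1), this gives the upper bound of Theorem 1.

*Proof sketch (details in Appendix A).* Give voter $i$ the budget $(2+\sqrt2)\,d(x_i,o)$. If she exceeds it by delegating to $c$, then in the Hilbert space the directions from $c$ to $i$ and from $c$ to $o$ form an angle below $45^\circ$. A narrower cone cannot hold many points that are all farther from one another than from its apex.

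So either $c$ has few such followers, or they are crowded. In the first case we cover their deficit from the budget of $c$. In the second case they often delegate to one another instead of to $c$. These shorter delegations leave enough unspent budget to cover the deficit. ∎

Inequality (1) uses only that the committee minimizes its weighted cost, so the guarantee extends beyond independent issues.

**Corollary 2.** *Let the voters and a finite set of feasible outcomes lie in a metric space of negative type. Suppose that a uniformly random committee of $k\ge2$ voters, weighted as in $k$-wSORT, picks a feasible outcome minimizing the weighted sum of distances to its members. Its expected social cost is at most $2+\sqrt2+4/(k-1)$ times the feasible optimum.*

Examples include binary issues under arbitrary logical constraints and the Kemeny rule for rankings.

**Remark 1** (general metrics). Without negative type, the bound $5$ is asymptotically tight. We adapt an instance of Caragiannis et al. (2024, Theorem 1). Fix a small $\theta>0$. Join each ordinary voter to $o$ by an edge of length $1$ and to a point $h$ by an edge of length $2-\theta$. Join $h$ to $z$ by an edge of length $3-2\theta$. Take the shortest-path metric and the feasible set $\{o,z\}$, and place a fraction of about $k^{-1/2}$ of the voters at $h$.

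With probability tending to one, members at $h$ hold weight at least $n-k$. If $\theta(n-k)>4k$, the committee then selects $z$. The ratio tends to $5-3\theta$ as $k\to\infty$.

## 4 Delegation helps up to half of $\log_2k$ issues

For a fixed number of i.i.d. issues, the ratio of weighted sortition approaches $1$ exponentially fast in $k$ (MST, Proposition 3). On unrestricted profiles the rate is different.

**Theorem 3.** *For all $m$ and $k$, we have $\mathrm{AR}_m(k\text{-wSORT})\le1+O(2^m/k)$ with an absolute constant. If $m\ge4$ and $m2^m\le k$, then*
$$\mathrm{AR}_m(k\text{-wSORT})\ge1+\frac{2^m}{160\,k}.$$

*Proof sketch (details in Appendix B).* A vote can change sides only if no member shares the voter's position. The expected fraction of such voters is at most $2^m/k$. Conversely, a fraction of this order can be made to cross in the same direction on one nearly tied issue. ∎

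**Corollary 3.** *There is a constant $B$ such that, for all sufficiently large $k$,*

- *$\mathrm{AR}_m(k\text{-wSORT})<\mathrm{AR}_m(k\text{-SORT})$ if $m\le\frac12\log_2k-B$;*
- *$\mathrm{AR}_m(k\text{-wSORT})>\mathrm{AR}_m(k\text{-SORT})$ if $m\ge\frac12\log_2k+B$.*

*Proof.* Compare Theorem 3 with $1+\Theta(1/\sqrt k)$. For the second claim, apply the lower bound at $m=\lceil\frac12\log_2k+B\rceil$ and use monotonicity in $m$. ∎

## 5 Repeated delegation is as bad as any weighting can be

In liquid democracy, a proxy may delegate further. The following rule adds this feature while keeping the committee uniformly random.

**Definition 3** ($k$-tSORT: transitive sortition). All voters start with weight one. They leave one at a time, in uniformly random order, until $k$ remain. A departing voter divides her current weight equally among the closest remaining voters. The final $k$ voters decide each issue by weighted majority.

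**Proposition 4.** *For every $k\ge1$, $\mathrm{AR}(k\text{-tSORT})=k+1$. No rule that applies weighted majority to a uniformly random $k$-committee, with nonnegative weights of positive sum, has a larger ratio.*

*Proof sketch (details in Appendix C).* Dispersed moderate voters delegate to a tiny central group. It is the first in a chain of small groups, each larger and slightly more extreme than the one before. The groups disappear in order, so the collected weight travels to the extreme end of the chain. If the last group gets a seat, it dictates the outcome. ∎

## 6 Discussion

The three rules considered here draw their committees from the same distribution and differ only in the weights. With equal weights the worst-case ratio tends to $1$, with one round of delegation it tends to $2+\sqrt2$, and with repeated delegation it is $k+1$. These are worst-case statements about sincere voters, and they do not say how often real electorates resemble our examples.

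We have not determined the exact ratio of $k$-wSORT for any fixed $k\ge2$, or whether it is always below $2+\sqrt2$. The limit for $m=\lambda\log_2k$ is also open for fixed $\lambda\ge1$. It equals $1$ for $\lambda<1$, and our lower bound approaches $2+\sqrt2$ as $\lambda\to\infty$.

## Appendix A. Proofs for Section 3

### Proof of Theorem 2

The indices $i,j,c$ range over voters and may coincide. Write $y_+=\max(y,0)$ and
$$a_i=d(x_i,o),\quad d_{ij}=d(x_i,x_j),\quad A=\sum_ia_i,\quad\beta=2+\sqrt2,\quad\kappa=\frac{1+\sqrt2}4 .$$
Let $K(i,j)=\mathbb P(\pi(i)=j)$. For a function $h$ on ordered pairs, put $K[h]=\sum_{i,j}K(i,j)h(i,j)$. Define the *excess*
$$e(i,j)=d_{ij}+a_j-\beta a_i .$$
We must show that $K[e]\le4A/(k-1)$.

Call $(i,j)$ *regular* if $d_{ij}\le2a_i$. We use a *reserve* $t$, a *deficit* $f$, and a *crowding charge* $s$:
$$
\begin{aligned}
t(i,j)&=\big(a_i-d_{ij}/\sqrt2\big)_+,\\
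f(i,j)&=\big(e(i,j)+t(i,j)\big)_+\cdot\mathbf 1\{d_{ij}\le2a_i\},\\
s(i,j)&=\big(2a_i-\tfrac12(a_j-a_i)_+-d_{ij}\big)_+\cdot\mathbf 1\{a_j\le\tfrac32a_i\}.
\end{aligned}
$$
Also let $f^*(i,j)=f(j,i)$.

**Lemma 5** (sampling). *For all voters $i,c$ in (2), and all voters $i,j$ in (3),*
$$K(i,c)\sum_{j:\,d_{cj}>d_{ci}}K(c,j)\le K(c,i),\tag{2}$$
$$\sum_{c:\,d_{ic}>d_{ij}}K(i,c)K(j,c)\le\frac{k}{2(k-1)}K(i,j).\tag{3}$$

*Proof.* A voter's proxy has rank $r$ with probability $q_r=\binom{n-r}{k-1}/\binom nk$. We have $q_1=k/n$ and $q_{r+1}\le\rho q_r$, where $\rho=1-(k-1)/n$.

For (2), let $r$ be the rank of $i$ in the ranking of $c$. The sum is at most $\binom{n-r}{k}/\binom nk\le q_rn/k$, while $K(i,c)\le k/n$.

For (3), let $r$ be the rank of $j$ in the ranking of $i$. By Cauchy–Schwarz, the sum is at most
$$\Big(\sum_{p>r}q_p^2\Big)^{1/2}\Big(\sum_pq_p^2\Big)^{1/2}\le\frac{q_rq_1\rho}{1-\rho^2}=q_r\cdot\frac k{k-1}\cdot\frac\rho{1+\rho}.$$
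The last factor is at most $1/2$. ∎

**Lemma 6** (pairs with a deficit). *Suppose $f(i,c)>0$, and put $g=(a_c+d_{ic}-a_i)/2$. Then*

1. *$f(i,c)\le\max\{a_c+d_{ic}-\beta a_i,\ a_c-2a_i\}$;*
2. *$f(i,c)\le t(c,i)$, and in particular $a_c>0$;*
3. *$a_c\le3a_i$ and $a_i<d_{ic}$, so $g>a_c/2$;*
4. *$(\sqrt2-1)f(i,c)\le2g^2/a_c-d_{ic}$.*

*Proof.* Write $a=a_i$, $b=a_c$, and $d=d_{ic}\le2a$.

If $t(i,c)=0$, then $f(i,c)=b+d-\beta a$. Otherwise $t(i,c)\le\sqrt2\,t(i,c)=\sqrt2a-d$, so $f(i,c)\le b-2a$. This proves part 1.

Since $a\ge d/2$, both terms of the maximum are at most $b-d/\sqrt2$. This proves part 2.

The triangle inequality gives $b\le a+d\le3a$. Part 1 then yields $0<\max\{2d-(1+\sqrt2)a,\ d-a\}$, so $a<d$.

Finally, $2g^2/b\ge2\sqrt2g-b$ and $2g^2/b\ge2g-b/2$, by completing squares. Therefore $2g^2/b-d$ is at least both $(\sqrt2-1)(b+d-\beta a)$ and $\frac12(b-2a)$. Part 4 follows from part 1 because $\frac12>\sqrt2-1$. ∎

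The next lemma is the only place where negative type is used. Put
$$Q_c=\sum_{i,j}K(i,c)K(j,c)\min\{f(i,c),f(j,c)\}.$$

**Lemma 7** (deficits force crowding). $\displaystyle\frac14\sum_cQ_c\le\frac{k}{k-1}\,\kappa\,K[s]$.

*Proof.* Fix $c$ for which $I=\{i:f(i,c)>0\}$ is nonempty; for other $c$ we have $Q_c=0$. Write $b=a_c>0$, and for $i\in I$ put
$$d_i=d_{ic},\qquad g_i=\frac{b+d_i-a_i}2,\qquad\eta_i=\frac{2g_i^2}b-d_i .$$
Translate the embedding so that $\varphi(x_c)=0$. Then $\|\varphi(o)\|^2=b$ and $\langle\varphi(x_i),\varphi(o)\rangle=g_i$. Let $v_i$ be the component of $\varphi(x_i)$ orthogonal to $\varphi(o)$. We have
$$2\langle v_i,v_j\rangle=d_i+d_j-d_{ij}-\frac{2g_ig_j}b .$$

We claim that for $i,j\in I$ with $d_i\ge d_j$,
$$2\langle v_i,v_j\rangle+\min\{\eta_i,\eta_j\}\le d_i-d_{ij}-\tfrac12(a_j-a_i)_+ .\tag{4}$$
Note that $g_i-g_j\ge(a_j-a_i)/2$. If $g_i\ge g_j$, then (4) follows from
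$$2\langle v_i,v_j\rangle+\eta_j=d_i-d_{ij}-\frac{2g_j}b(g_i-g_j)$$
and $2g_j>b$. If $g_i<g_j$, then $a_j<a_i$, and the same identity with $i$ and $j$ exchanged gives $2\langle v_i,v_j\rangle+\eta_i\le d_j-d_{ij}\le d_i-d_{ij}$. This proves (4).

For such $i,j$ we have $b\le3a_i$ and $d_j\le d_i\le2a_i$. Part 1 of Lemma 6 for the pair $(j,c)$ gives
$$a_j<\max\Big\{\frac{b+d_j}\beta,\frac b2\Big\}\le\max\Big\{\frac5\beta,\frac32\Big\}a_i=\frac32a_i .$$
So the right side of (4) is at most $s(i,j)\mathbf 1\{d_{ij}<d_{ic}\}$. By part 4 of Lemma 6, for all $i,j\in I$,
$$2\langle v_i,v_j\rangle+(\sqrt2-1)\min\{f(i,c),f(j,c)\}\le s(i,j)\mathbf 1\{d_{ij}<d_{ic}\}+s(j,i)\mathbf 1\{d_{ij}<d_{jc}\}.$$
Multiply by $K(i,c)K(j,c)$ and sum over $i,j\in I$. The inner products contribute $2\|\sum_{i\in I}K(i,c)v_i\|^2\ge0$. Hence
$$Q_c\le8\kappa\sum_{i,j:\ d_{ij}<d_{ic}}K(i,c)K(j,c)\,s(i,j).$$
Sum over $c$ and apply (3). ∎

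**Lemma 8** (covering the deficit). $\displaystyle K[f]\le K[t]+K[f^*]+\frac k{k-1}\,\kappa\,K[s]$.

*Proof.* Fix $c$ and $j$. If $d_{ic}\ge d_{cj}$, part 2 of Lemma 6 gives $f(i,c)\le t(c,i)\le t(c,j)$. For $y\ge0$, let $W(y)$ be the sum of $K(i,c)$ over all $i$ with $d_{ic}\ge d_{cj}$ and $f(i,c)>y$. Since $W\le1+W^2/4$ and $\int_0^\infty W^2\le Q_c$,
$$\sum_{i:\,d_{ic}\ge d_{cj}}K(i,c)f(i,c)=\int_0^{t(c,j)}W(y)\,dy\le t(c,j)+\frac{Q_c}4 .$$
Add the terms with $d_{ic}<d_{cj}$ to both sides, and average over $j$ with the probabilities $K(c,j)$. By (2),
$$\sum_iK(i,c)f(i,c)\le\sum_jK(c,j)t(c,j)+\frac{Q_c}4+\sum_iK(c,i)f(i,c).$$
Sum over $c$ and use Lemma 7. ∎

**Lemma 9** (the charges are affordable). *On every regular pair, $e+t+f^*+\kappa s\le f$. On every other pair, $t=f=f^*=s=0$.*

*Proof.* The second claim follows from the definitions and from $f^*\le t$, which is part 2 of Lemma 6.

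Let $(i,j)$ be regular. If $f^*=s=0$, the inequality holds by the definition of $f$. Otherwise $a_i>0$. Rescale so that $a_i=1$, and put $\delta=d_{ij}$. We show that the left side is negative.

*The case $f^*>0$.* Lemma 6 for the pair $(j,i)$ gives $f^*\le t=1-\delta/\sqrt2$ and $a_j<\delta$. Also $s\le2-\delta$. The left side is therefore at most
$$(2\delta-\beta)+(2-\sqrt2\delta)+\kappa(2-\delta)=(2-\sqrt2-\kappa)\delta+(2\kappa-\sqrt2).$$
Both brackets on the right are negative, as $0.6<\kappa<0.7$.

*The case $f^*=0$ and $s>0$.* Put $u=(a_j-1)_+$, so that $u\le\frac12$. The triangle inequality and $s>0$ give $u\le\delta\le2-u/2$. The left side is at most
$$F(\delta)=\delta+1+u-\beta+\big(1-\delta/\sqrt2\big)_++\kappa\big(2-u/2-\delta\big).$$
This function is convex, so it suffices to check the endpoints:
$$F(2-u/2)=3+\frac u2-\beta\le\frac{13}4-\beta<0,$$
$$F(u)=\frac{1-\sqrt2}2+\frac{13-7\sqrt2}8\,u\le\frac{21-15\sqrt2}{16}<0 .$$
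This proves the lemma. ∎

**Regular pairs.** Lemmas 8 and 9, together with $s(i,j)\le2a_i$, give
$$K[e\,\mathbf 1_{\rm regular}]\le K[f]-K[t]-K[f^*]-\kappa K[s]\le\frac{\kappa K[s]}{k-1}\le\frac{2\kappa A}{k-1}.\tag{5}$$

**Irregular pairs.** Let $C$ be the random subset and $\mu=\min_{c\in C}a_c$. We always have $d_{i\pi(i)}\le a_i+\mu$. If $(i,\pi(i))$ is irregular, it follows that $a_i<\mu$, so $i\notin C$. Moreover,
$$e(i,\pi(i))\le2d_{i\pi(i)}+(1-\beta)a_i\le2\mu+(3-\beta)a_i\le2\mu .$$
A set $S$ of size $k+1$ can be written as $C\cup\{i\}$ with $a_i<\min_{c\in C}a_c$ in at most one way, and then $\mu\le\frac1k\sum_{j\in S}a_j$. Therefore
$$K[e\,\mathbf 1_{\rm irregular}]\le\binom nk^{-1}\sum_{|S|=k+1}\frac2k\sum_{j\in S}a_j=\frac{2A}k\binom{n-1}k\Big/\binom nk\le\frac{2A}k.\tag{6}$$
Adding (5) and (6) gives $K[e]\le4A/(k-1)$, which proves Theorem 2. ∎

### Proof of Theorem 1 and Corollary 1

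For the upper bound, apply Theorem 2 to each tie-breaking order and use (1).

For the lower bound, fix $\sigma\in(1-1/\sqrt2,\,1/2)$. Then $4\sigma-2\sigma^2>1$. Choose an integer $L$ with
$$\gamma:=2\sigma(1-\sigma)+2\sigma(1-\sigma/L)>1 .$$
Take disjoint blocks of issues $Z_1,Z_2,Y$ of sizes $M,M,LM$. A voter *supports* an issue if her coordinate on it is $1$.

There are three special groups of $2k+1$ voters each. They support exactly $Z_1$, exactly $Z_2$, and exactly $Z_1\cup Z_2$. The first two are the *leaders* of camps 1 and 2. Each camp $\ell$ has $N$ ordinary voters. Such a voter supports each issue of $Z_\ell$ with probability $\sigma$, each issue of $Y$ with probability $\sigma/L$, and nothing else. All these choices are independent. Put $n=2N+6k+3$ and $\varepsilon=(2k+1)/n$.

The expected distances from an ordinary voter are as follows.

| To | Expected distance divided by $M$ |
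|---|---|
| her own leaders | $1$ |
| the other leaders | $1+2\sigma$ |
| the third group | $2$ |
| another ordinary voter | at least $\gamma$ |
| the zero vector | $2\sigma$ |

Fix $\theta>0$ with $2\theta<\min\{\gamma-1,2\sigma\}$. By Hoeffding's inequality, each distance deviates from its mean by more than $\theta M$ with probability at most $2\exp(-2\theta^2M/(L+2))$. So for some $M=O_{L,\theta}(\log n)$ there is a realization in which no distance does. Fix this profile.

The committee meets all three special groups with probability at least $1-3\exp(-\varepsilon k)$. On this event, each special voter delegates within her group, and each ordinary voter outside the committee delegates to her leaders. Every issue of $Z_1\cup Z_2$ then has support of weight at least
$$N-k+2(2k+1)>n/2,\tag{7}$$
and every issue of $Y$ has support of weight at most $k$. The outcome is therefore the position of the third group. It costs at least $(1-3\varepsilon)(2-\theta)nM$, while the zero vector costs at most $\big((1-3\varepsilon)(2\sigma+\theta)+4\varepsilon\big)nM$. The ratio on this profile is at least
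$$\big(1-3\exp(-\varepsilon k)\big)\,\frac{(1-3\varepsilon)(2-\theta)}{(1-3\varepsilon)(2\sigma+\theta)+4\varepsilon}.\tag{8}$$
Let $\theta\to0$ and then $\sigma\to1-1/\sqrt2=1/\beta$. This gives
$$\mathrm{AR}(k\text{-wSORT})\ge\frac{1-3\exp(-\varepsilon k)}{1/\beta+2\varepsilon/(1-3\varepsilon)}.\tag{9}$$

For $N=\lceil k^2/\ln k\rceil$ we have $\varepsilon k=\ln k+o(1)$, so (9) is $\beta-O(\log k/k)$. With this $N$ and fixed $\sigma,L,\theta$, the profile has $O(\log k)$ issues and (8) tends to $(2-\theta)/(2\sigma+\theta)$, which can be made arbitrarily close to $\beta$. Monotonicity in $m$ now proves the last claim of Theorem 1.

For Corollary 1, substitute $k=1000$ and $N=164000$ in (9). ∎

## Appendix B. Proofs for Section 4

### Proof of Theorem 3

**Upper bound.** If $2^m>k/4$, Example 1 suffices. Assume $2^m\le k/4$.

Let $U$ be the fraction of voters whose position is held by no member. A position held by a fraction $y$ of the voters contributes at most $y(1-y)^k\le1/k$ to $\mathbb EU$. Hence $\mathbb EU\le2^m/k$.

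Consider an issue whose minority is a fraction $p$ of the voters. If $p\in\{0,\frac12\}$, it is decided optimally. Otherwise let $P$ be the probability that the minority wins. The expected cost on this issue is $1+P(1-2p)/p$ times the optimum. The minority can win only if $U\ge\frac12-p$.

If $p\ge\frac14$, Markov's inequality gives $P(1-2p)/p\le2\,\mathbb EU/p\le8\cdot2^m/k$.

If $p<\frac14$, a win for the minority requires two things. Some minority voter is a member, and the committee misses a set of positions that together hold at least $n/4$ voters. For a fixed voter and a fixed set, this has probability at most $\frac kn(3/4)^{k-1}$. There are $pn$ such voters and at most $2^{2^m}\le2^{k/4}$ sets. Thus
$$P/p\le k\,2^{k/4}(3/4)^{k-1}=O(1/k),$$
because $2^{1/4}\cdot\frac34<1$. Summing the costs over issues proves the bound.

**Lower bound.** There are $T=2^{m-2}-1$ nonzero vectors $w\in\{0,1\}^{m-1}$ with an even number of ones. Put $\Delta=\lfloor T/3\rfloor$. For $m\ge4$ we have $\Delta\ge2^m/16$.

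For each such $w$, place one voter at $(w,0)$ and eight voters at $(w,1)$. Place $k+\Delta-T$ voters at $(\mathbf 0,0)$ and $k-\Delta-8T$ voters at $(\mathbf 0,1)$. The last number is at least $8$, since $k\ge16(T+1)$. There are $n=2k$ voters, of whom $k-\Delta$ support the last issue.

Let $S$ be the number of the $T$ single voters who are outside $C$. Let $G$ be the number of the $T$ groups of eight that miss $C$.

- The committee and its complement have the same distribution, so $\mathbb P(S\ge T/2)\ge\frac12$.
- We have $\mathbb EG\le T/256$, so $\mathbb P(G>T/64)\le\frac14$.
- The committee misses $(\mathbf 0,1)$ with probability at most $1/256$.

Hence, with probability greater than $\frac15$, we have $S\ge T/2$, $G\le T/64$, and a member at $(\mathbf 0,1)$.

A single voter at $(w,0)$ is at distance $1$ from $(w,1)$ and at distance at least $2$ from every other occupied position. If she is outside $C$ and $(w,1)$ is represented, her vote moves there. So on the event above, the last issue has support of weight at least
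$$(k-\Delta-8G)+(S-G)\ge k-\Delta+\tfrac{23}{64}T>k .$$
It passes, at an extra cost of $2\Delta$. The optimal cost is at most that of the zero vector, which is at most $k+9Tm<4k$. The ratio is therefore at least
$$1+\frac15\cdot\frac{2\Delta}{4k}\ge1+\frac{2^m}{160k}.$$
This completes the proof. ∎

## Appendix C. Proofs for Section 5

### Proof of Proposition 4

**Upper bound.** A minority forming a fraction $p$ of the voters can win an issue only if it has a seat, which has probability at most $kp$. The expected cost on that issue is at most $pn+kp(1-2p)n\le(k+1)pn$.

**Lower bound.** Fix positive integers $H$ and $L$, and let $R$ be large. There are $L$ common issues. For $\ell=0,\dots,L$, *level $\ell$* consists of $R^{\ell+1}$ voters who support exactly the first $\ell$ common issues. There are also $N=HR^{L+1}$ ordinary voters. Each supports exactly two further issues, which nobody else supports.

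Levels $\ell$ and $\ell'$ are at distance $|\ell-\ell'|$. An ordinary voter is at distance $2+\ell$ from level $\ell$ and at distance $4$ from other ordinary voters. We have $n=(H+1+o(1))R^{L+1}$ as $R\to\infty$.

Generate the order by independent uniform times in $[0,1]$, so that the last $k$ voters form the committee. As $R\to\infty$, each of the following holds with probability tending to one.

1. The latest time in level $\ell$ increases with $\ell$. Each comparison fails with probability $1/(R+1)$.
2. No level below $L$ has a seat. These levels hold a fraction $O(1/R)$ of the voters.
3. At least $2N/3$ ordinary voters precede the last voter of level $0$. Her time exceeds $3/4$ with probability $1-(3/4)^R$, and the law of large numbers applies.

Suppose that these events hold and that level $L$ has a seat. This has limiting probability $p_H=1-\big(H/(H+1)\big)^k$.

The ordinary voters in item 3 pass their weight to level $0$. Weight stays within a level as long as that level is occupied. When the last voter of a level $\ell<L$ leaves, all lower levels are empty and level $\ell+1$ is not, so the weight moves to level $\ell+1$. In the end, level $L$ holds weight at least $2N/3+R^{L+1}>n/2$ and dictates the outcome.

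This outcome costs at least $NL$, whereas the zero vector costs $(2H+L+o(1))R^{L+1}$. In all other cases the cost is at least the optimum. Thus
$$\mathrm{AR}(k\text{-tSORT})\ge1-p_H+p_H\,\frac{HL}{2H+L}.$$
Let $L\to\infty$ and then $H\to\infty$. Since $Hp_H\to k$, the right side tends to $k+1$. ∎
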